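# Sharp Bounds for Linear Bandits with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of linear bandits with a fixed set of $N$ actions in $\mathbb R^d$, including its leading constant. For losses in $[-1,1]$ and a long horizon $T$, it equals $(1+o(1))\sqrt{2dT\ln(N/d)}$ as $d$ and $N/d$ grow. Against oblivious adversaries this holds with no upper limit on $N$. In the stochastic model it holds whenever $\ln N=o(d)$, and most sets of $N$ unit vectors are then worst-case instances. Our method also shows that the logarithm in the $\sqrt{dKT\ln K}$ bound for $K$-armed linear contextual bandits is necessary.

## 1 Introduction

A *linear bandit* is a $T$-round game specified by a known set $\mathcal A\subset\mathbb R^d$ of $N$ actions. Call a vector $\ell$ *admissible* if $|\langle a,\ell\rangle|\le1$ for all $a\in\mathcal A$. In the *adversarial* model, the environment fixes admissible vectors $\ell_1,\dots,\ell_T$ in advance. In round $t$ the learner selects $A_t\in\mathcal A$ and sees only $\langle A_t,\ell_t\rangle$. In the *stochastic* model, all the $\ell_t$ equal one admissible vector $\ell$, and the learner sees a random variable in $[-1,1]$ with conditional mean $\langle A_t,\ell\rangle$. In both models the regret is

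$$\mathbb E\sum_{t=1}^T\langle A_t,\ell_t\rangle-\min_{a\in\mathcal A}\sum_{t=1}^T\langle a,\ell_t\rangle .$$

This is the basic model for choosing among many alternatives that are described by few features. Its full-information counterpart, prediction with expert advice, has the classical asymptotic value $\sqrt{2T\ln N}$ (Cesa-Bianchi et al., 1997). We ask for the corresponding formula under bandit feedback.

Bubeck, Cesa-Bianchi and Kakade (2012) proved an upper bound of $O(\sqrt{dT\ln N})$. The analysis of Thompson sampling by Russo and Van Roy (2016), combined with minimax duality, gives $\sqrt{2dT\ln N}$. Ito (2024) improved the order to $\sqrt{dT\ln(N/d)}$ for $N\ge 2d$.

This order is attained, up to constants, by the multi-armed bandit (Auer et al., 2002) and by the hypercube (Dani, Hayes and Kakade, 2008). Between these extremes, multitask constructions give lower bounds of order $\sqrt{dT\ln N/\ln d}$ (Cohen, Hazan and Koren, 2017; Ito et al., 2019). When $N$ is polynomial in $d$, that is only of order $\sqrt{dT}$.

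In this paper we show that the minimax regret is asymptotically $\sqrt{2dT\ln(N/d)}$. This requires improving both the lower and the upper bound.

The hard instance consists of $N$ random unit vectors, with a loss vector of length $\epsilon$ pointing away from one of them. We prove that, although the learner knows the action set and acts adaptively, it collects at most about $\epsilon^2/(2d)$ nats per round until roughly $d$ candidates remain. Getting to that point takes $2d\ln(N/d)/\epsilon^2$ rounds, and each of them costs about $\epsilon$.

In the adversarial model the feedback is exact, so the noise must be part of the loss vector. We use noise that is common to all actions, and let the strength of the signal depend on the value of the noise. The resulting feedback is asymptotically no more informative than a coin flip.

### 1.1 Related work

Ito (2024) also proves a lower bound for linear bandits with contexts that matches his upper bound up to constants. To our knowledge it does not cover a single fixed action set of intermediate size. Li, Wang and Zhou (2019) prove an $\Omega(\sqrt{dT\ln N\ln(T/d)})$ bound that relies on action sets changing over time. For stochastic bandits on a fixed compact subset of the unit ball, regret $O(d\sqrt T)$ is attainable (arXiv:2612.23457), so a limit on $N$ is to be expected in that model. Maiti, Xu and Jamieson (2026) characterize non-adaptive best-arm identification through the Gaussian width, and show that adaptivity gives a polynomial gain on some action sets. A lower bound such as ours must therefore rule out this gain.

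Several of our tools have earlier sources. Noise shared by all actions was used for lower bounds by Shamir (2015) and by Cohen, Hazan and Koren (2017). Replacing a random finite prior by a continuous one is the soft covering idea from information theory (Han and Verdú, 1993). We need a version that holds uniformly over adaptive strategies. Our upper bound follows Russo and Van Roy (2016), with the duality argument of Bubeck et al. (2015) and a general potential as in Lattimore and Szepesvári (2019). As in Ito (2024), the improvement from $N$ to $N/d$ comes from the fact that leverage scores are at most one.

## 2 Main results

Let $R_T^{\rm sto}(\mathcal A)$ and $R_T^{\rm adv}(\mathcal A)$ denote the minimax regret in the two models, for a learner that knows $T$. Let $R_T^{\rm adv}(d,N)$ be the supremum of $R_T^{\rm adv}(\mathcal A)$ over sets of at most $N$ actions in $\mathbb R^d$. Write

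$$V=\sqrt{2dT\ln(N/d)} .$$

Our first result says that in the stochastic model a typical action set is asymptotically as hard as any other.

**Theorem 1 (stochastic bandits).** *For every $\varepsilon>0$ there is a $C$ such that the following holds whenever $Cd\le N\le e^{d/C}$ and $T\ge Cd\ln(N/d)$. Every set $\mathcal A$ of $N$ actions in $\mathbb R^d$ satisfies $R^{\rm sto}_T(\mathcal A)\le(1+\varepsilon)V$. If $\mathcal A$ consists of $N$ independent uniformly random unit vectors, then $R^{\rm sto}_T(\mathcal A)\ge(1-\varepsilon)V$ with probability at least $1-\varepsilon$.*

In the adversarial model the same formula holds however large $N$ is.

**Theorem 2 (adversarial bandits).** *For every $\varepsilon>0$ there are $C$ and $d_0$ such that, for all $d\ge d_0$, all $N\ge Cd$ and all sufficiently large $T$,*

$$(1-\varepsilon)V\le R_T^{\rm adv}(d,N)\le(1+\varepsilon)V .$$

*If $N\le e^{d/C}$, then $T\ge C(d\ln(N/d))^2$ suffices, and the lower bound holds for i.i.d. loss vectors.*

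Our last result concerns contextual bandits with one parameter vector per arm. In each round a context $c_t\in\mathbb R^d$ is drawn independently from a known, finitely supported distribution. The learner sees $c_t$, selects an arm $k\in[K]$, and observes a loss in $[-1,1]$ with mean $\langle c_t,\theta_k\rangle$. Regret is measured against the best map from contexts to arms. The standard lower bound here is $\Omega(\sqrt{dKT})$, while the upper bounds of Neu and Olkhovskaya (2020) and Ito (2024) contain a further factor $\sqrt{\ln K}$.

**Theorem 3 (contextual bandits).** *There is an absolute constant $C$ such that, if $C\le K\le e^{d/C}$ and $T\ge dK\ln K$, the minimax regret for the worst context distribution lies between $\frac1{50}\sqrt{dKT\ln K}$ and $\sqrt{2dKT\ln K}$.*

## 3 Proofs

### 3.1 Stochastic bandits

The upper bounds in Theorems 1 and 2 come from the following lemma, which is proved in Section 4.4.

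**Lemma 4.** *For every set $\mathcal A$ of at most $N$ actions in $\mathbb R^d$, every $T$ and every $\beta>0$,*

$$\max\{R_T^{\rm sto}(\mathcal A),R_T^{\rm adv}(\mathcal A)\}\le\sqrt{2(d+\beta)\,T\,\bigl(1+\ln(1+N/\beta)\bigr)} .$$

With $\beta=d/\ln(N/d)$, the right-hand side is $(1+o(1))V$ as $N/d\to\infty$.

For the lower bounds, it suffices to exhibit a random environment against which every learner has large expected regret. All of our constructions reduce to one identification problem.

A *coin* is a $\{\pm1\}$-valued random variable. Let $\mathbb B=\{x\in\mathbb R^n:\|x\|\le2\sqrt n\}$, and let $\kappa>0$ satisfy $\rho:=2\sqrt{\kappa n}\le1/2$. In the *coin game* a vector $x\in\mathbb B$ is hidden. A strategy adaptively queries unit vectors $v_1,v_2,\dots$, and for query $t$ it receives a fresh coin $y_t$ with mean

$$s_t(x)=\sqrt\kappa\,\langle v_t,x\rangle\in[-\rho,\rho].$$

Given nonzero $x_1,\dots,x_N\in\mathbb B$, put $u_i=x_i/\|x_i\|$. We call this sample *$\delta$-hard* if it has the following two properties.

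- **(H1)** $\min_i\|x_i\|-\max_{i\ne j}\langle u_i,x_j\rangle\ge(1-\delta)\sqrt n$.
- **(H2)** Let $\kappa$ and $m$ be any values with $\kappa n\le\delta/16$ and $\kappa m\le2(1-\delta)\ln(N/n)$. Let the hidden vector be $x_I$, with $I$ uniform on $[N]$. If a strategy makes at most $m$ queries and outputs a list of at most $16$ indices, then the list contains $I$ with probability at most $\delta$. The strategy may be randomized and may depend on the sample.

Let $\mu$ be the standard Gaussian distribution on $\mathbb R^n$ conditioned on $\mathbb B$. The next lemma, proved in Section 4.1, is the main step of the paper.

**Lemma 5.** *For every $\delta\in(0,1)$ there is a $C_\delta$ such that, if $C_\delta n\le N\le e^{n/C_\delta}$, then $N$ independent draws from $\mu$ are $\delta$-hard with probability at least $1-\delta$.*

*Proof of the lower bound in Theorem 1.* Take $n=d$ and draw $x_1,\dots,x_N$ from $\mu$. Then $\mathcal A=\{u_1,\dots,u_N\}$ consists of independent uniform unit vectors. Suppose that the sample is $\delta$-hard.

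Set $\kappa=2(1-\delta)\ln(N/n)/T$, so that $\kappa n\le\delta/16$ when $C$ is large. The environment draws $I$ uniformly, sets $\ell=-\sqrt\kappa\,x_I$, and returns coins as feedback. Playing $u_i$ amounts to querying $-u_i$. By (H2), $\mathbb P(A_t=u_I)\le\delta$ for every $t$. By (H1), every other action has excess loss at least $(1-\delta)\sqrt{\kappa n}$. The regret is therefore at least

$$(1-\delta)^2\,T\sqrt{\kappa n}\ge(1-\delta)^3V .$$

Take $\delta=\varepsilon/3$. ∎

### 3.2 Adversarial bandits

We now need bounded, exactly linear losses that reveal little more than coins do. They are provided by the next lemma, proved in Section 4.5.

**Lemma 6.** *For every $\delta\in(0,1)$ there exist a random variable $Z\in[-1,1]$, a bounded function $h$ with $\mathbb Eh(Z)\ge1-\delta$, a randomized map $\Gamma:\{\pm1\}\to[-1,1]$, and constants $c_1,C_1>0$ with the following property. If $|\sigma|,|\sigma'|\le c_1$ and $y$ is a coin with mean $\sigma'$, then $Z+\sigma h(Z)\in[-1,1]$ and*

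$$\mathrm{KL}\bigl(Z+\sigma h(Z)\,\big\|\,\Gamma(y)\bigr)\le C_1\bigl(\sigma^4+(\sigma-\sigma')^2\bigr).$$

Suppose that every action has first coordinate $1$. Let $\sigma_1,\dots,\sigma_T$ be random linear functions with $|\sigma_t|\le c_1$ on $\mathcal A$. Independently of them, draw i.i.d. copies $Z_t$ of $Z$, and define admissible loss vectors by

$$\langle a,\ell_t\rangle=Z_t+h(Z_t)\,\sigma_t(a). \tag{1}$$

Let $a^\star$ be an action chosen together with the $\sigma_t$. Since $Z_t$ is independent of $(A_t,\sigma_t,a^\star)$, the expected regret is at least

$$\mathbb Eh(Z)\cdot\mathbb E\sum_t\bigl(\sigma_t(A_t)-\sigma_t(a^\star)\bigr). \tag{2}$$

We compare this game with a *surrogate game*. In a chosen set of rounds, the surrogate gives the learner $\Gamma(y_t)$ in place of its loss, where $y_t$ is a coin with some mean $\sigma'_t(A_t)$. By the chain rule, the KL divergence between the real and surrogate laws of the hidden variables and the transcript is at most

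$$C_1\,\mathbb E\sum_t\Bigl[\sigma_t(A_t)^4+\bigl(\sigma_t(A_t)-\sigma_t'(A_t)\bigr)^2\Bigr]. \tag{3}$$

Here the sum runs over the chosen rounds and the expectation is taken in the real game.

*Proof of the lower bound in Theorem 2.* We choose $\delta$ small in terms of $\varepsilon$, then $C$ large, and then $d_0$ large.

**The case $N\le e^{d/C}$.** Take $n=d-1$, a $\delta$-hard sample of size $N$, and $\kappa=2(1-\delta)\ln(N/n)/T$. The actions are $a_i=(1,u_i)$. Draw $I$ uniformly and use (1) with $\sigma_t(a_i)=-\sqrt\kappa\langle u_i,x_I\rangle$. Given $I$, the loss vectors are i.i.d.

The assumption on $T$ gives $T\max|\sigma_t|^4\le16T\kappa^2n^2=O(1/C)$. In particular $|\sigma_t|\le c_1$ and $\kappa n\le\delta/16$. By (3) with $\sigma_t'=\sigma_t$ and Pinsker's inequality, the real and surrogate games are within total variation distance $\delta$.

In the surrogate game the learner is a strategy for the coin game. Hence (H2) gives $\mathbb P(A_t=a_I)\le2\delta$ in the real game. By (2) and (H1), the regret is at least $(1-\delta)^2(1-2\delta)T\sqrt{\kappa n}\ge(1-\varepsilon)V$.

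**The case $N>e^{d/C}$.** We describe the best action by a word and devote one phase of the game to each letter, as is done in full-information lower bounds (Ben-David, Pál and Shalev-Shwartz, 2009). All phases must share the same coordinates, so we place the letters at different scales.

Let $n=d-3$, $M=\lceil e^{\sqrt d}\rceil$ and $k=\lfloor\ln N/\ln M\rfloor$. For $d\ge d_0$, Lemma 5 provides a $\delta$-hard sample $x_1,\dots,x_M$, and

$$nk\ln(M/n)\ge(1-\delta)\,d\ln N. \tag{4}$$

For the rest of this proof, asymptotic notation refers to $T\to\infty$ with $d,N,\delta$ fixed. Set

$$m=\lfloor T/k\rfloor,\qquad\kappa=\frac{2(1-\delta)\ln(M/n)}m,\qquad\eta=T^{-1/(48k^2)},\qquad\zeta=\eta^{3k}.$$

For a word $\mathbf i=(i_1,\dots,i_l)$ over $[M]$, define $w(\mathbf i)=\sum_{j\le l}\eta^ju_{i_j}$ and $z(\mathbf i)=\sum_{j\le l}\zeta^ji_j$. The actions are the $M^k\le N$ vectors

$$\bigl(1,\;w(\mathbf i),\;z(\mathbf i),\;z(\mathbf i)^2\bigr)\in\mathbb R^d,\qquad\mathbf i\in[M]^k .$$

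They are distinct for large $T$, and we identify them with their words.

The environment draws $\mathbf I$ uniformly from $[M]^k$ and plays $k$ phases of $m$ rounds. Any remaining rounds have zero loss. In phase $j$ it uses (1) with $\sigma_t=\sqrt\kappa\,(\pi_j-\phi_j)$, where

$$\phi_j(\mathbf i)=\eta^{-j}\bigl\langle w(\mathbf i)-w(\mathbf I_{<j}),\,x_{I_j}\bigr\rangle,\qquad\pi_j(\mathbf i)=\zeta^{1-2j}\bigl(z(\mathbf i)-z(\mathbf I_{<j})\bigr)^2 .$$

Both are linear functions of the action, and both are $O(\zeta^{-2k})=O(T^{1/8})$. Thus $|\sigma_t|=O(T^{-3/8})$.

Fix a phase $j$, and call $\mathbf i$ *consistent* if $\mathbf i_{<j}=\mathbf I_{<j}$. A consistent word has

$$\phi_j(\mathbf i)=\langle u_{i_j},x_{I_j}\rangle+O(\eta),\qquad\pi_j(\mathbf i)=O(\zeta).$$

An inconsistent word first differs from $\mathbf I$ at some position $l<j$, so $|z(\mathbf i)-z(\mathbf I_{<j})|\ge\zeta^l-O(\zeta^{l+1})\ge\zeta^{j-1}/2$. It therefore has

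$$\phi_j(\mathbf i)=O(\eta^{-k}),\qquad\pi_j(\mathbf i)\ge1/(4\zeta).$$

Together with (H1), these estimates show that for large $T$,

$$\frac{\sigma_t(\mathbf i)-\sigma_t(\mathbf I)}{\sqrt\kappa}\ge\begin{cases}(1-\delta)\sqrt n\;\mathbf 1[i_j\ne I_j]-O(\eta)&\text{if $\mathbf i$ is consistent,}\\ 1/(8\zeta)\ \ (\ge\sqrt n)&\text{otherwise.}\end{cases} \tag{5}$$

We claim that phase $j$ contributes at least $((1-\delta)^2-o(1))\,m\sqrt{\kappa n}$ to the expected sum in (2), with $a^\star=\mathbf I$. Let $D$ be the expected number of inconsistent plays in the phase. If $D\ge8\zeta m\sqrt n$, the claim follows directly from (5).

Otherwise $D=O(\zeta T)$. Apply the surrogate in phase $j$ only, with

$$\sigma_t'(\mathbf i)=\begin{cases}-\sqrt\kappa\,\langle u_{i_j},x_{I_j}\rangle&\text{if $\mathbf i$ is consistent,}\\ \sqrt\kappa\,\pi_j(\mathbf i)&\text{otherwise.}\end{cases}$$

Since $\kappa=O(1/T)$, the bound (3) is $O(T^{-1/2}+\eta^2+\zeta\eta^{-2k})=o(1)$.

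The prefix $\mathbf I_{<j}$ and the transcript of the earlier phases are jointly independent of $I_j$, and $\pi_j$ depends only on the prefix. So the surrogate phase can be simulated with at most $m$ queries in the coin game with hidden vector $x_{I_j}$. By (H2) and Pinsker's inequality, in every round of the real phase the $j$th letter of $A_t$ equals $I_j$ with probability at most $\delta+o(1)$. The claim now follows from (5).

Summing over the phases and using (2) and (4), the regret is at least

$$\bigl((1-\delta)^3-o(1)\bigr)\,km\sqrt{\kappa n}\ge\bigl((1-\delta)^4-o(1)\bigr)\sqrt{2dT\ln N}.$$

This exceeds $(1-\varepsilon)V$ for large $T$. ∎

### 3.3 Contextual bandits

Here we prove the lower bound in Theorem 3. The upper bound is proved at the end of Section 4.4.

Let $\delta=1/8$ and $n=\lceil C_\delta\ln K\rceil$. When $C$ is large, we have $n\le d$ and $\ln(K/n)\ge\frac12\ln K$, and Lemma 5 provides a $\delta$-hard sample $x_1,\dots,x_K$. Choose $q=\lfloor d/n\rfloor$ disjoint blocks of $n$ coordinates, and set

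$$m=\Bigl\lceil\frac{16T}{qK}\Bigr\rceil,\qquad\kappa=\min\Bigl\{\frac{\ln(K/n)}m,\ \frac1{128n}\Bigr\}.$$

These values satisfy the conditions of (H2). Since $qn\ge d/2$ and $m\le17T/(qK)$, we also have $\kappa n\ge dK\ln K/(128T)$.

The context is indexed by a uniform pair $(j,i)\in[q]\times[K]$. It equals $u_i$ on block $j$ and zero elsewhere. The environment draws independent uniform indices $I_{jk}\in[K]$, sets block $j$ of $\theta_k$ to $-\sqrt\kappa\,x_{I_{jk}}$, and returns coins. Say that arm $k$ *matches* context $(j,i)$ if $I_{jk}=i$.

We may assume that the learner is deterministic. Fix a round $t$, and let $G_{jk}$ be the set of $i$ for which the learner would play $k$ on context $(j,i)$ in this round. It plays a matching arm with probability

$$\frac1{qK}\sum_{j,k}\mathbb P(I_{jk}\in G_{jk}).$$

At most $qK/16$ pairs $(j,k)$ have $|G_{jk}|>16$. For at most $qK/16$ pairs has arm $k$ been played more than $m$ times on block $j$. For each fixed pair, the probability that neither event occurs and yet $I_{jk}\in G_{jk}$ is at most $1/8$. This is (H2), applied to the strategy that simulates everything except the feedback for this pair and outputs the empty list if either limit would be exceeded. So the learner plays a matching arm with probability at most $1/4$.

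A matching arm exists with probability at least $1-1/e$. With probability at least $1/3$, then, the learner misses an existing match, and by (H1) this costs at least $\frac78\sqrt{\kappa n}$. The regret is at least $\frac14T\sqrt{\kappa n}\ge\frac1{50}\sqrt{dKT\ln K}$. ∎

## 4 Additional proofs

### 4.1 Proof of Lemma 5

Write $L=\ln(N/n)$. Enlarging $C_\delta$ makes $L$ as large as we like, and $o(1)$ below refers to $L\to\infty$ with $\delta$ fixed. By Markov's inequality, the density of $\mu$ is at most $4/3$ times the standard Gaussian density.

Gaussian concentration gives, for $i\ne j$,

$$\mathbb P\bigl(\|x_i\|<\sqrt n-1-2\sqrt{\ln N}\bigr)\le\tfrac43N^{-2},\qquad\mathbb P\bigl(\langle u_i,x_j\rangle>\sqrt{6\ln N}\bigr)\le\tfrac43N^{-3}.$$

With probability at least $1-3/N$, the left-hand side of (H1) is therefore at least $\sqrt n-6\sqrt{\ln N}$. This proves (H1) when $C_\delta\ge36/\delta^2$.

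For (H2), define the likelihood of a transcript $(v_t,y_t)_{t\le m}$ and its average by

$$\Lambda(x)=\prod_{t\le m}\bigl(1+y_ts_t(x)\bigr),\qquad\bar\Lambda=\int\Lambda\,d\mu .$$

We need two lemmas. The first bounds the information gathered when the hidden vector is drawn from $\mu$ itself.

**Lemma 7.** *Let the hidden vector be $X\sim\mu$, and let $J=\kappa m$. For every deterministic strategy with $m$ queries and every $\lambda>0$,*

$$\mathbb P\Bigl(\ln\frac{\Lambda(X)}{\bar\Lambda}>\frac J{2(1-\rho^2)}+\lambda\Bigr)\le\frac{4(J+J^{3/2})}{\lambda^2}.$$

The second compares $\mu$ with the empirical distribution $\mu_N$ of the sample. It holds for all transcripts at once, which is what allows the strategy to depend on the sample.

**Lemma 8.** *Suppose that $L$ exceeds a sufficiently large absolute constant. With probability at least $1-3e^{-L}$, the following holds for all $\kappa,m$ with $\rho\le1/2$ and $\kappa m\le2L$, all transcripts, and all $z>0$:*

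$$\mu_N\bigl(e^{3/L}\Lambda>z\bigr)\ge(1-1/L)\,\mu(\Lambda>z)-O(L^{11}e^{-L}).$$

*The implied constant is absolute.*

Fix a sample for which this conclusion holds. By fixing its random bits and adding dummy queries, we may assume that the strategy is deterministic and makes exactly $m$ queries. The answers $y\in\{\pm1\}^m$ then determine the likelihood $\Lambda_y$ and the output list $G(y)$. When $x$ is hidden, they have probability $2^{-m}\Lambda_y(x)$.

Let $B=e^{(1-\delta/4)L}$. The conditions of (H2) give $\rho^2\le\delta/4$ and $J/(2(1-\rho^2))\le(1-\delta/2)L$. Run the strategy against a fresh $X\sim\mu$. Lemma 7 with $\lambda=\delta L/4$ yields

$$\sum_y2^{-m}\int\min\{\Lambda_y,B\bar\Lambda_y\}\,d\mu\ \ge\ \mathbb P\bigl(\Lambda(X)\le B\bar\Lambda\bigr)=1-o(1). \tag{6}$$

Integrating the inequality of Lemma 8 over $z\in(0,B\bar\Lambda_y)$ and multiplying by $e^{-3/L}$ gives

$$\int\min\{\Lambda_y,B\bar\Lambda_y\}\,d\mu_N\ge\Bigl(1-\frac4L\Bigr)\int\min\{\Lambda_y,B\bar\Lambda_y\}\,d\mu-O(L^{11}e^{-L})\,B\bar\Lambda_y . \tag{7}$$

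Now let the hidden vector be $x_I$. Then

$$\mathbb P(I\notin G)=\sum_y\frac{2^{-m}}N\sum_{i\notin G(y)}\Lambda_y(x_i)\ge\sum_y2^{-m}\Bigl[\int\min\{\Lambda_y,B\bar\Lambda_y\}\,d\mu_N-\frac{16B\bar\Lambda_y}N\Bigr].$$

We have $\sum_y2^{-m}\bar\Lambda_y=1$ and $B/N\le Be^{-L}=e^{-\delta L/4}$. By (6) and (7), $\mathbb P(I\notin G)\ge1-o(1)$, uniformly in $\kappa$, $m$ and the strategy. This proves (H2). ∎

### 4.2 Proof of Lemma 7

We use the inequality of Brascamp and Lieb (1976) in the following form. If a probability measure $\nu$ on a convex set has density proportional to $e^{-\|x\|^2/2-W(x)}$ with $W$ convex, then $\operatorname{Var}_\nu f\le\int\|\nabla f\|^2d\nu$ for every smooth $f$.

Let $\Lambda_t$ be the likelihood of the first $t$ answers, and let $\nu_t=\Lambda_t\mu/\bar\Lambda_t$ be the posterior. Since $\ln\Lambda_t$ is concave on $\mathbb B$, the inequality applies to $\nu_t$. Put $\bar s_t=\int s_t\,d\nu_{t-1}$ and $e_t=s_t-\bar s_t$. Taking $f=e_t$ and then $f=e_t^2$ gives

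$$\int e_t^2\,d\nu_{t-1}\le\kappa,\qquad\int e_t^4\,d\nu_{t-1}\le5\kappa^2. \tag{8}$$

The increments of $\ln(\Lambda_t(X)/\bar\Lambda_t)$ are

$$\xi_t=\ln\frac{1+y_ts_t(X)}{1+y_t\bar s_t},\qquad\text{and they satisfy}\quad|\xi_t|\le2|e_t(X)| .$$

Given $X$ and the earlier answers, the mean of $\xi_t$ is the KL divergence $D_t(X)$ between coins with means $s_t(X)$ and $\bar s_t$. As a function of the first mean $s$, this divergence has second derivative $1/(1-s^2)$. Hence $0\le D_t\le e_t^2/(2(1-\rho^2))$, and (8) gives

$$\bar D_t:=\int D_t\,d\nu_{t-1}\le\frac\kappa{2(1-\rho^2)},\qquad\operatorname{Var}_{\nu_{t-1}}D_t\le\frac{20}9\kappa^2 .$$

Let $U_t=\sum_{j\le t}(\xi_j-\bar D_j)$. By Markov's inequality, it suffices to show that $\mathbb EU_m^2\le4(J+J^{3/2})$.

The variable $U_{t-1}$ differs from $\ln\Lambda_{t-1}(X)$ by a function of the first $t-1$ answers. Consequently,

$$\mathbb EU_t^2-\mathbb EU_{t-1}^2=\mathbb E(\xi_t-\bar D_t)^2+2\,\mathbb E\operatorname{Cov}_{\nu_{t-1}}(\ln\Lambda_{t-1},D_t). \tag{9}$$

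The first term is at most $\mathbb E\xi_t^2\le4\kappa$. To bound the second, note that

$$\nabla\ln\Lambda_{t-1}(X)=\sqrt\kappa\sum_{j<t}\frac{y_jv_j}{1+y_js_j(X)} .$$

Given $X$, this is a sum of martingale differences, and the $j$th has conditional expected squared norm $\kappa/(1-s_j(X)^2)\le4\kappa/3$. The Brascamp–Lieb inequality therefore gives $\mathbb E\operatorname{Var}_{\nu_{t-1}}(\ln\Lambda_{t-1})\le4J/3$.

By Cauchy–Schwarz, the second term in (9) is at most $2\kappa\sqrt{20/9}\sqrt{4J/3}\le4\kappa\sqrt J$. Summing (9) over $t\le m$ completes the proof. ∎

### 4.3 Proof of Lemma 8

We approximate every superlevel set of $\Lambda$ by a set from a class whose VC dimension does not depend on $m$. The argument uses two properties of the sample.

**Few large projections.** With probability at least $1-2e^{-L}$,

$$\sum_{i\le N}\bigl(\langle v,x_i\rangle^2-21L\bigr)_+\le9n\qquad\text{for all unit vectors }v. \tag{10}$$

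Indeed, a standard Gaussian $j\times n$ matrix has operator norm above $\sqrt n+\sqrt j+r$ with probability at most $e^{-r^2/2}$ (Davidson and Szarek, 2001). Passing to rows drawn from $\mu$ and taking a union bound over subsets of size $j$ multiplies this probability by at most

$$(4/3)^j\binom Nj\le(4/3)^je^{j(L+1)}(n/j)^j\le e^{2jL+n}.$$

Take $r^2=2n+6jL$. Outside an event of probability $\sum_{j\ge1}e^{-jL}\le2e^{-L}$, every $F\subseteq[N]$ and every unit $v$ satisfy $\sum_{i\in F}\langle v,x_i\rangle^2\le9n+21L|F|$. This implies (10).

**Relative approximation.** Let $k=\lceil42^2L^7\rceil$. Let $\mathcal C$ consist of the sets

$$\Bigl\{x\in\mathbb B:\ \langle b,x\rangle-\gamma_1\sum_{j\le k}\mathbf 1[x\notin W_j]>\gamma_2\Bigr\},$$

where $b\in\mathbb R^n$, $\gamma_1,\gamma_2\in\mathbb R$, and each $W_j$ is an intersection of two halfspaces.

Membership in such a set is a fixed Boolean function of membership in $3k+1$ halfspaces. These are the $2k$ that define the $W_j$, and $\{\langle b,x\rangle>\gamma_2+l\gamma_1\}$ for $l=0,\dots,k$. By Sauer's lemma, $\mathcal C$ induces at most $(ep/(n+1))^{(n+1)(3k+1)}$ subsets of any $p\ge n+1$ points. Its VC dimension is thus $O(nk\ln k)=O(nL^8)$.

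We apply the following theorem of Li, Long and Srinivasan (2001). There is an absolute constant $c$ such that, if $\alpha,\tau,\tau'\in(0,1/2)$ and

$$N\ge\frac c{\alpha^2\tau}\Bigl(\mathrm{VC}(\mathcal C)\ln\frac1\tau+\ln\frac1{\tau'}\Bigr),$$

then with probability at least $1-\tau'$, every $S\in\mathcal C$ satisfies $|\mu_N(S)-\mu(S)|\le\alpha(\tau+\mu(S)+\mu_N(S))$.

Since $N=ne^L$, we may take $\alpha=1/(2L)$, $\tau'=e^{-L}$, and $\tau$ a large constant multiple of $L^{11}e^{-L}$. With probability at least $1-e^{-L}$, we obtain

$$\mu_N(S)\ge(1-1/L)\,\mu(S)-O(L^{11}e^{-L})\qquad\text{for all }S\in\mathcal C. \tag{11}$$

**Approximating the likelihood.** Assume (10) and (11), fix a transcript, and put $J=\kappa m\le2L$. Write

$$\ln\Lambda(x)=\langle b,x\rangle-Q(x),\qquad b=\sqrt\kappa\sum_ty_tv_t,\qquad Q=\sum_tr_t,$$

where $r_t=y_ts_t-\ln(1+y_ts_t)\in[0,s_t^2]$ on $\mathbb B$.

First we truncate. Let $Q^\circ=\sum_t\min\{r_t,21\kappa L\}\le Q$. By (10), $\int(Q-Q^\circ)\,d\mu_N\le9Jn/N\le18Le^{-L}$. Hence the set $E_1=\{Q-Q^\circ>1/L\}$ has $\mu_N(E_1)\le18L^2e^{-L}$.

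Next we subsample, as in Maurey's empirical method. Draw $k$ independent pairs $(t_j,\omega_j)$ uniformly from $[m]\times[0,21\kappa L]$, and define

$$\widehat Q(x)=\frac{21JL}k\sum_{j\le k}\mathbf 1[r_{t_j}(x)>\omega_j].$$

For every $x\in\mathbb B$ this has mean $Q^\circ(x)$. Since $21JL\le42L^2$, Hoeffding's inequality gives $\mathbb P(|\widehat Q(x)-Q^\circ(x)|>1/L)\le2e^{-2L}\le e^{-L}$. By averaging, we can fix the pairs so that $E_2=\{|\widehat Q-Q^\circ|>1/L\}$ has $\mu(E_2)+\mu_N(E_2)\le2e^{-L}$.

Each $r_t$ is a convex function of a single linear form, so its sublevel sets are slabs intersected with $\mathbb B$. Therefore

$$S=\{x\in\mathbb B:\ \langle b,x\rangle-\widehat Q(x)>\ln z-1/L\}$$

belongs to $\mathcal C$. By construction,

$$\{\Lambda>z\}\subseteq S\cup E_2,\qquad S\subseteq\{e^{3/L}\Lambda>z\}\cup E_1\cup E_2 .$$

Applying (11) to $S$ proves the lemma. ∎

### 4.4 Proof of Lemma 4

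In either model, the learner can randomly round its observation to a coin with mean $\langle A_t,\ell_t\rangle$. It therefore suffices to treat coin feedback and an arbitrary admissible sequence. There are then finitely many deterministic learners. By the minimax theorem, it is enough to bound the Bayesian regret under each finitely supported prior on sequences.

The claimed bound increases with $N$, so assume that $\mathcal A=\{a_1,\dots,a_N\}$. Let $i^\star$ be the index of the best action in hindsight, and let $p_t$ be its posterior before round $t$. We analyze Thompson sampling, which draws its action from $p_t$. With $b=1/\beta$, define

$$\psi(r)=r\ln r-(r+b)\ln(r+b),\qquad\Psi(p)=\sum_i\psi(p_i).$$

Condition on the history before round $t$. Write $p=p_t$ and $p'=p_{t+1}$, and ignore indices with $p_i=0$. Put

$$\Delta_i=\mathbb E[\ell_t\mid i^\star=i]-\mathbb E\ell_t,\qquad\Sigma=\sum_jp_ja_ja_j^\top .$$

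The expected regret of the round is $\mathrm{reg}_t=-\sum_ip_i\langle a_i,\Delta_i\rangle$.

Suppose that $a_j$ is played. Let $P$ be the law of the observed coin, and let $P_i$ be its law given $i^\star=i$. Set $\lambda=p_i/(p_i+b)$ and $\widetilde P=\lambda P_i+(1-\lambda)P$. By Bayes' rule, $p_i'=p_iP_i(y)/P(y)$ and $p_i'+b=(p_i+b)\widetilde P(y)/P(y)$. Hence

$$\begin{aligned}\mathbb E_y\psi(p_i')-\psi(p_i)&=p_i\,\mathrm{KL}(P_i\|P)-(p_i+b)\,\mathrm{KL}(\widetilde P\|P)\\&=(p_i+b)\bigl[\lambda\,\mathrm{KL}(P_i\|\widetilde P)+(1-\lambda)\,\mathrm{KL}(P\|\widetilde P)\bigr]\\&\ge\tfrac12(p_i+b)\lambda(1-\lambda)\langle a_j,\Delta_i\rangle^2=\frac{p_i\langle a_j,\Delta_i\rangle^2}{2(1+\beta p_i)} .\end{aligned}$$

The inequality is Pinsker's: the divergence between two coins is at least half the squared difference of their means. Summing over $i$ and averaging over $j$,

$$\mathbb E\Psi(p')-\Psi(p)\ge\frac12\sum_i\frac{p_i\,\Delta_i^\top\Sigma\Delta_i}{1+\beta p_i}.$$

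The leverage scores $h_i=p_ia_i^\top\Sigma^+a_i$ satisfy $h_i\le1$ and $\sum_ih_i\le d$. Thus $\sum_ih_i(1+\beta p_i)\le d+\beta$. Each $a_i$ lies in the range of $\Sigma$, so Cauchy–Schwarz gives

$$\mathrm{reg}_t^2\le\Bigl(\sum_ih_i(1+\beta p_i)\Bigr)\Bigl(\sum_i\frac{p_i\,\Delta_i^\top\Sigma\Delta_i}{1+\beta p_i}\Bigr)\le2(d+\beta)\bigl(\mathbb E\Psi(p')-\Psi(p)\bigr). \tag{12}$$

The function $\Psi$ is convex and symmetric. On the simplex it is largest at a vertex and smallest at the uniform distribution. The difference between these two values is

$$\ln(1+Nb)+Nb\ln\Bigl(1+\frac1{Nb}\Bigr)+b\ln b-(1+b)\ln(1+b)\le\ln(1+Nb)+1 .$$

Taking expectations in (12), summing over $t$ and applying Cauchy–Schwarz once more proves the lemma. ∎

*Proof of the upper bound in Theorem 3.* The same reduction to coins and finitely supported priors applies. Assign to a context–arm pair $(c,k)$ the vector $c\otimes e_k\in\mathbb R^{dK}$. Let $i^\star$ consist of an independent context $c^\star$ and its optimal arm. This is the ghost sample device used by Neu and Olkhovskaya (2020).

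Under Thompson sampling, the pair played in round $t$ is distributed as the posterior $p_t$ of $i^\star$, and is independent of $(\theta,c^\star)$ given the past. Repeat the argument with $\psi(r)=r\ln r$. Its expected increment is $p_i\,\mathrm{KL}(P_i\|P)\ge\frac12p_i\langle a_j,\Delta_i\rangle^2$, so (12) holds with $\beta=0$ and dimension $dK$. The context marginal of $p_t$ never changes, so $\Psi(p_t)$ varies by at most $\ln K$. The regret is at most $\sqrt{2dKT\ln K}$. ∎

### 4.5 Proof of Lemma 6

Let $Z$ have density $g(z)\propto e^{\lambda z^2}$ on $[-1,1]$, with $\lambda$ so large that $\mathbb EZ^2\ge1-\delta$. Let $h$ be its Stein kernel,

$$h(z)=\frac1{g(z)}\int_z^1r\,g(r)\,dr .$$

This function is smooth, vanishes at $\pm1$, and satisfies $(gh)'(z)=-zg(z)$. Integration by parts gives $\mathbb Eh(Z)=\mathbb EZ^2\ge1-\delta$.

Choose $c_1\le1/2$ with $c_1\|h'\|_\infty\le1/2$. For $|\sigma|\le c_1$, the map $z\mapsto z+\sigma h(z)$ is an increasing diffeomorphism of $[-1,1]$. The density $f_\sigma$ of $Z+\sigma h(Z)$ is therefore jointly smooth in $\sigma$ and its argument, and

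$$f_\sigma\bigl(z+\sigma h(z)\bigr)\bigl(1+\sigma h'(z)\bigr)=g(z).$$

Differentiating at $\sigma=0$ gives $\partial_\sigma f_\sigma(z)|_{\sigma=0}=-(gh)'(z)=zg(z)$. Hence $f_\sigma(z)=g(z)(1+\sigma z)+O(\sigma^2)$ uniformly in $z$, with a constant that depends only on $\delta$.

Let $\Gamma(y)$ have density $g(z)(1+yz)$, which integrates to one because $g$ is even. If $y$ is a coin with mean $\sigma'$, then $\Gamma(y)$ has density $\tilde f(z)=g(z)(1+\sigma'z)\ge g(0)/2$. Bounding the KL divergence by the $\chi^2$ divergence,

$$\mathrm{KL}(f_\sigma\|\tilde f)\le\int_{-1}^1\frac{(f_\sigma-\tilde f)^2}{\tilde f}\,dz=O\bigl(\sigma^4+(\sigma-\sigma')^2\bigr).\qquad∎$$

## 5 Conclusion and open problems

We have shown that linear bandits with $N$ fixed actions have asymptotic minimax regret $\sqrt{2dT\ln(N/d)}$. In the stochastic model with $\ln N=o(d)$, random action sets attain this value. When moreover $\ln d=o(\ln N)$, the Russo–Van Roy bound for Thompson sampling is optimal including its constant, even among learners that know the horizon.

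Our results do not give the constant when $N/d$ stays bounded, a regime that includes the multi-armed bandit. They also leave it open in the stochastic model when $\ln N$ is proportional to $d$, and in the contextual problem of Theorem 3. For exponentially large $N$, our adversarial construction needs a very long horizon, and we do not know how long it must be.

Finally, Lemma 4 obtains its learner from the minimax theorem. Can the sharp bound be attained in time polynomial in $N$, $d$ and $T$?
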